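# Strong convergence of modified Mann iterations in uniformly smooth Banach spaces: damping and odd periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $x_{n+1}=\beta_nu+(1-\beta_n)(\alpha_nx_n+(1-\alpha_n)T^nx_n)$ for an asymptotically nonexpansive mapping $T$ with a fixed point in a uniformly smooth Banach space. Under the parameter conditions of Wang and Wang, we prove strong convergence with no hypothesis on the iterates in three cases: when $\{\alpha_n\}$ dominates $\{\beta_n\}$ in an averaged sense, when $T$ is pointwise asymptotically regular, and when the space is uniformly curved and $T$ has no periodic point of odd period greater than one. If the space is also uniformly convex and uniformly curved, as $L^p$ is for $1<p<\infty$, then the iteration converges for all $u$ and $x_1$ if and only if the first or the third case occurs.

2020 Mathematics Subject Classification: Primary 47H09; Secondary 47J26, 46B20.

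Keywords and phrases: modified Mann iteration, asymptotically nonexpansive mapping, uniformly smooth Banach space, periodic point, Weyl sum.

## 1. Introduction

Throughout, $E$ is a real Banach space and $K\subset E$ is nonempty, closed and convex. Following Goebel and Kirk [7], we call $T:K\to K$ *asymptotically nonexpansive* if
$$\|T^nx-T^ny\|\le k_n\|x-y\|\qquad(x,y\in K,\ n\ge1),\tag{1.1}$$
where $k_n\ge1$ and $k_n\to1$. We put $k_0=1$ and write $F(T)$ for the set of fixed points. The mapping is *asymptotically regular* if $\|T^{n+1}x-T^nx\|\to0$ for each $x\in K$. A point is *periodic* if it belongs to $F(T^q)$ for some $q\ge1$.

Kim and Xu [10] combined a Mann step with the anchor of Halpern [9] and obtained strong convergence for nonexpansive mappings in uniformly smooth spaces. In [11] they asked whether this method extends to asymptotically nonexpansive mappings. Wang and Wang [21] considered the following version, with $u,x_1\in K$:
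$$y_n=\alpha_nx_n+(1-\alpha_n)T^nx_n,\qquad x_{n+1}=\beta_nu+(1-\beta_n)y_n.\tag{1.2}$$

**Theorem 1** [21, Theorem 3.2]. *Suppose that $E$ is uniformly smooth, $K$ is bounded, $T$ is asymptotically nonexpansive and asymptotically regular, $\alpha_n,\beta_n\in(0,1)$, and*

(1) $\alpha_n\to0$, $\beta_n\to0$, $\sum\beta_n=\infty$;

(2) $\sum(k_n-1)<\infty$, $\sum|\alpha_{n+1}-\alpha_n|<\infty$, $\sum|\beta_{n+1}-\beta_n|<\infty$;

(3) $\|T^nx_{n-1}-T^{n-1}x_{n-1}\|/\beta_n\to0$.

*Then the sequence* (1.2) *has a strong limit in $F(T)$.*

Condition (3) concerns the unknown iterates, and hypotheses of this kind recur in the literature. Schu [17] imposed a strengthened regularity condition. Chidume, Li and Udomene [3] and Shahzad and Udomene [18] work in a wider class of spaces, but assume $\|x_n-Tx_n\|\to0$. The implicit scheme of [1] requires $\|x_n-T^nx_n\|\to0$.

Such hypotheses can be avoided by using Cesàro means [20] or additional projections [11]. For related schemes in Hilbert space they can also be avoided when the Mann weights stay away from $0$ and $1$; see Zegeye and Shahzad [23], who use the method of Maingé [12]. These arguments rely on uniform convexity.

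We keep the scheme (1.2) and assume nothing about its iterates. Put $\lambda_n=\alpha_n(1-\alpha_n)$ and consider the *damping condition*

**(D)** $\sum_{n\in I_i}\beta_n\to0$ whenever $I_i$ are finite intervals of integers with $\min I_i\to\infty$ and $\sup_i\sum_{n\in I_i}\lambda_n<\infty$.

It holds, for example, if $\beta_n/\lambda_n\to0$. Let $E$ be uniformly smooth, let $T$ be asymptotically nonexpansive with $F(T)\ne\emptyset$, and assume (1) and (2). We prove the following.

- If (D) holds, then (1.2) converges strongly without asymptotic regularity or uniform convexity (Theorem 3.5). Condition (D) is also necessary for convergence for all such $E$, $K$ and $T$ (Corollary 3.12).
- Theorem 1 remains true when (3) is deleted (Theorem 3.8).
- If $E$ is also uniformly convex and uniformly curved, then (1.2) converges for all $u,x_1$ exactly when (D) holds or $F(T^q)=F(T)$ for every odd $q$ (Theorem 3.11). This applies to Hilbert spaces and to $L^p$, $1<p<\infty$.

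The sufficiency results are proved under conditions weaker than (1) and (2). Odd periods appear because the exponents in (1.2) add up to triangular numbers. For linear operators on Hilbert space, ergodic averages along polynomials were studied by ter Elst and Müller [6] and Eisner and Müller [5]. Their device of averaging over translates of an orbit also appears in Lemma 3.9. Our use of Banach limits follows Shioji and Takahashi [19].

## 2. Preliminaries

From now on $E$ is uniformly smooth. Then $E$ is reflexive, $E^*$ is uniformly convex, and the normalized duality mapping $J$ is single-valued, homogeneous and uniformly continuous on bounded sets. We have
$$\|x\|^2+2\langle y,Jx\rangle\le\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle.\tag{2.1}$$
By uniform convexity of $E^*$, for each $r>0$ there is a function $\vartheta$ with $\vartheta(\varepsilon)\to0$ as $\varepsilon\to0$ such that, whenever $\limsup\|a_i\|\le r$ and $\|f_i\|\to r$,
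$$\liminf\langle a_i,f_i\rangle\ge r^2-\varepsilon\quad\Longrightarrow\quad\limsup\|Ja_i-f_i\|\le\vartheta(\varepsilon).\tag{2.2}$$

A *mean* is a positive normalized linear functional on the bounded real functions on a set. A *Banach limit*, always denoted by $\mu$, is a shift-invariant mean on $\mathbb N$. A subscript indicates the variable. By reflexivity, a bounded family in $E$ or $E^*$ has a weakly defined mean, which lies in its closed convex hull.

A retraction $P$ of $K$ is *sunny* if $P(Pv+t(v-Pv))=Pv$ whenever $t\ge0$ and the argument lies in $K$.

**Lemma 2.1** [2, 8, 15]. *Let $S:K\to K$ be nonexpansive. Every nonempty bounded closed convex $S$-invariant subset of $K$ meets $F(S)$. If $F(S)\ne\emptyset$, there is a unique sunny nonexpansive retraction $P$ of $K$ onto $F(S)$, and*
$$\langle v-Pv,J(z-Pv)\rangle\le0\qquad(v\in K,\ z\in F(S)).\tag{2.3}$$

Given $\{\beta_n\}\subset(0,1)$, we call a nonnegative sequence *negligible* if it is bounded above by $\varepsilon_n\beta_n+c_n$, where $\varepsilon_n,c_n\ge0$, $\varepsilon_n\to0$ and $\sum c_n<\infty$.

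**Lemma 2.2** [22]. *If $\sum\beta_n=\infty$, $\{\delta_n\}$ is negligible, $s_n\ge0$ and $s_{n+1}\le(1-\beta_n)s_n+\delta_n$, then $s_n\to0$.*

**Lemma 2.3** (Weyl's inequality; see [13, Chapter 3]). *Let $g$ be a real quadratic polynomial whose leading coefficient is within $b^{-2}$ of a reduced fraction $a/b$. Then, with an absolute constant $C$,*
$$\Big|\sum_{0\le j<L}e^{2\pi ig(j)}\Big|\le C\Big(\frac L{\sqrt b}+\sqrt{L\log 2b}+\sqrt{b\log 2b}\Big).$$

Let $\Delta_E(\varepsilon)$ be the supremum, over all $N$, of the norms on $\ell_2^N(E)$ of real $N\times N$ matrices whose absolute row and column sums are at most $1$ and whose Euclidean operator norm is at most $\varepsilon$. Following Pisier [14], $E$ is *uniformly curved* if $\Delta_E(\varepsilon)\to0$ as $\varepsilon\to0$. Hilbert spaces and $L^p$, $1<p<\infty$, have this property [14, Section 2].

Transposition gives $\Delta_{E^*}=\Delta_E$. Let $E\neq\{0\}$, and let $\gamma$ be a finitely supported real function on $\mathbb Z$ with $\|\gamma\|_1\le2$ and $\|\hat\gamma\|_\infty\le2\varepsilon$. Truncating the convolution matrix gives
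$$\Big\|\sum_l\gamma(l)G(\cdot+l)\Big\|_2\le2\Delta_E(\varepsilon)\|G\|_2\tag{2.4}$$
for $G\in\ell_2(\mathbb Z;E^*)$, and hence also for scalar-valued $G$.

## 3. Main Results

In this section $E$ is uniformly smooth and $T:K\to K$ is asymptotically nonexpansive with $F(T)\ne\emptyset$. In (1.2) we allow $\alpha_n\in[0,1]$ and $\beta_n\in(0,1)$. We use the following conditions, all of which follow from (1) and (2).

**(C1)** $\beta_n\to0$, $\sum\beta_n=\infty$, and $\{k_n-1\}$ is negligible.

**(C2)** $\sum(\lambda_{n+1}-C\lambda_n)^+<\infty$ for some $C\ge1$.

**(C3)** $\alpha_n\to0$, and $\{|\beta_{n+1}-\beta_n|\}$ is negligible.

We first construct the retractions that identify the limit. The next lemma adapts Baillon's argument [2] against diametral sequences.

**Lemma 3.1.** *Let $\{a_m\}\subset E$ be bounded and put $r^2=\mu_m\|a_m\|^2$. If $\mu_ma_m=0$ and $\mu_i\mu_m\|a_i-a_m\|^2\le r^2$, then $r=0$.*

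**Proof.** Put $c_i=\mu_m\|a_i-a_m\|^2$. The mean of $(a_i,\|a_i\|^2,c_i)$ lies in the closed convex hull of these triples. So for $\varepsilon>0$ there are finitely supported probability weights $\pi_i$ with
$$\Big\|\sum\pi_ia_i\Big\|<\varepsilon,\qquad\sum\pi_i\|a_i\|^2>r^2-\varepsilon,\qquad\sum\pi_ic_i<r^2+\varepsilon.$$
For $0<t<1$, (2.1) gives
$$\|(a_i-a_m)+t(a_i+a_m)\|^2\ge(1+t)^2\|a_i\|^2-2(1-t^2)\langle a_m,Ja_i\rangle.$$
Add the same inequality with $i$ and $m$ interchanged. By (2.1) and uniform continuity of $J$, the sum of the left sides is at most $2\|a_i-a_m\|^2+o(t)$, uniformly in $i,m$. Applying $\sum_i\pi_i\mu_m$ and letting $\varepsilon\to0$, we get $2(1+t)^2r^2\le2r^2+o(t)$. Hence $r=0$. □

The existence of $P$ in the next lemma is known; see [4, 16]. We include a short proof because we need the mapping $R$.

**Lemma 3.2.**

(i) *The mapping $Rz=\mu_mT^mz$ is nonexpansive and $F(R)=F(T)$. Thus there is a unique sunny nonexpansive retraction $P$ of $K$ onto $F(T)$.*

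(ii) *Let $\Phi:K\to\mathbb R$ be convex and continuous, with bounded sublevel sets. If $\limsup_m\Phi(T^mz)\le\Phi(z)$ for all $z$, then $\Phi$ attains its minimum at a point of $F(T)$.*

(iii) *Let $P_q$ be the sunny nonexpansive retraction onto $F(T^q)$. For each $v\in K$ the strong limit $P_\infty v=\lim_mP_{m!}v$ exists.*

**Proof.** (i) Clearly $R$ is nonexpansive and fixes $F(T)$. Suppose $Rz=z$ and put $a_m=T^mz-z$. Shift invariance gives $\mu_m\|a_i-a_m\|^2\le k_i^2\mu_m\|a_m\|^2$. By Lemma 3.1, $\mu_m(\|a_m\|^2+\|a_{m+1}\|^2)=0$. Along a subsequence, therefore, both $T^mz$ and $T^{m+1}z$ tend to $z$, and $Tz=z$. Now apply Lemma 2.1.

(ii) The point $Rz$ lies in the closed convex hull of every tail of the orbit of $z$, so $\Phi(Rz)\le\Phi(z)$. The minimizers of $\Phi$ thus form a nonempty bounded closed convex $R$-invariant set, which meets $F(R)$.

(iii) The mapping $Sz=\mu_mP_{m!}z$ is nonexpansive and fixes all periodic points. If $Sz=z$, then $a_m=P_{m!}z-z$ satisfies $\|a_i-a_m\|\le\|a_i\|$ for $m\ge i$, so $\mu_m\|a_m\|^2=0$ by Lemma 3.1. Hence $F(S)$ is the closure of the set of periodic points.

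Let $w$ be the image of $v$ under the sunny nonexpansive retraction onto $F(S)$. Put $v_m=P_{m!}v$ and $w_m=P_{m!}w$. Then $\|w_m-w\|\le2\operatorname{dist}(w,F(T^{m!}))\to0$. Two applications of (2.3) give
$$\|v_m-w_m\|^2\le\langle v-w_m,J(v_m-w_m)\rangle=\langle v-w,J(v_m-w)\rangle+o(1)\le o(1).$$
Thus $v_m\to w$. □

The proof that $F(R)=F(T)$ only needs bounded orbits. So the assumption $F(T)\ne\emptyset$ is automatic when $K$ is bounded.

**Lemma 3.3.** *Let $\{b_i\}$ be a bounded family in $K$, let $\mathfrak m$ be a mean, and put $\varphi(z)=\mathfrak m_i\|b_i-z\|^2$. Let $v\in K$. Suppose that for every $\Lambda>0$ the function $\Phi=\varphi+\Lambda\|\cdot-Pv\|^2$ has the same infimum on $F(T)$ as on $K$. Then*
$$\mathfrak m_i\langle v-Pv,J(b_i-Pv)\rangle\le0.$$
*The hypothesis holds if $\varphi(T^mz)\le k_m^2\varphi(z)$ for all $m,z$. In particular, every bounded sequence $\{e_i\}\subset K$ with $Te_i-e_i\to0$ satisfies*
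$$\limsup_i\langle v-Pv,J(e_i-Pv)\rangle\le0.\tag{3.1}$$

**Proof.** For $0<t<1$ choose $z_t\in F(T)$ with $\Phi(z_t)\le\min\{\inf\Phi+t^2,\Phi(Pv)\}$. Then $\|z_t-Pv\|^2\le\varphi(Pv)/\Lambda$. Comparing $z_t$ with $z_t+t(v-z_t)$ by (2.1), we get
$$-t^2\le-2t\,\mathfrak m_i\langle v-z_t,J(b_i-z_t)\rangle+2t\Lambda\langle v-z_t,J(z_t-Pv)\rangle+o(t).$$
The second pairing is nonpositive by (2.3). Divide by $t$, let $t\to0$, and then let $\Lambda\to\infty$. This proves the first assertion. The second follows from Lemma 3.2(ii). For (3.1), take $\mathfrak m$ to be the limit along an arbitrary free ultrafilter. □

For the sequence (1.2) we write
$$\bar u=Pu,\qquad s_n=\|x_n-\bar u\|^2,\qquad a_n=\langle u-\bar u,J(x_n-\bar u)\rangle.$$

**Lemma 3.4.** *Under* (C1), *$\{x_n\}$ is bounded, and there is a negligible sequence $\{\delta_n\}$ with*
$$s_{n+1}\le(1-\beta_n)s_n+2\beta_na_{n+1}+\delta_n.\tag{3.2}$$

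**Proof.** We have $\|y_n-\bar u\|\le k_n\|x_n-\bar u\|$. For large $n$, $(1-\beta_n)k_n\le1-\beta_n/2+c_n$ with $c_n\ge0$ summable. Hence
$$\|x_{n+1}-\bar u\|\le(1+c_n)\max\{2\|u-\bar u\|,\|x_n-\bar u\|\},$$
which gives boundedness. By (2.1), (3.2) holds with $\delta_n=(k_n^2-1)s_n$. □

Without uniform convexity, a Mann step that nearly preserves the norm need not have $x_n$ close to $T^nx_n$. Their images under $J$ are close, however, and the next proof uses only this.

**Theorem 3.5.** *Let $E$ be uniformly smooth and let $T:K\to K$ be asymptotically nonexpansive with $F(T)\ne\emptyset$. If* (C1), (C2) *and* (D) *hold, then the sequence* (1.2) *converges strongly to $Pu$.*

**Proof.** Translate so that $\bar u=0$, and suppose that $r=\limsup\|x_n\|>0$.

*Step 1. There are $n_i\to\infty$ with $\|x_{n_i}\|\to r$ and $a_{n_i}\ge r^2/8$.*

This selection is in the spirit of [12]. Write $\delta_n\le\varepsilon_n\beta_n+c_n$ and put $t_n=s_n+\sum_{l\ge n}c_l$. Then $\limsup t_n=r^2$ and
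$$t_{n+1}\le t_n+\beta_n(2a_{n+1}+\varepsilon_n-s_n).$$
If the claim fails, there is $\sigma\in(0,r^2/8)$ such that, for large $n$, the inequality $t_{n+1}\ge r^2-\sigma$ implies $a_{n+1}<r^2/8$. For large $n$ it also implies $s_n\ge3r^2/4$, and hence
$$t_n\ge t_{n+1}+\beta_nr^2/4\ge r^2-\sigma.$$
Downward induction from arbitrarily large indices shows that this holds for all large $n$. That contradicts $\sum\beta_n=\infty$.

We now write $n=n_i$ and suppress the index $i$. Unless stated otherwise, limits are taken as $i\to\infty$.

*Step 2. Choice of two consecutive steps.*

Conditions (C1) and (D) imply $\sum\lambda_l=\infty$. Fix $\sigma>0$ and let $m$ be the largest integer with $\sum_{l=m+1}^{n-1}\lambda_l\ge\sigma$. Then $m\to\infty$ and $\sum_{l=m}^{n-1}\lambda_l\le\sigma+\frac12$. By (D) and (C1),
$$\sum_{l=m}^{n-1}(\beta_l+k_l-1)\to0.$$
Since $\|x_{l+1}\|\le\|x_l\|+O(\beta_l+k_l-1)$, it follows that $\|x_l\|\to r$ uniformly for $m\le l\le n$. Put
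$$D_l=\big(k_l\|x_l\|\|y_l\|-\langle x_l,Jy_l\rangle\big)+\big(k_l\|x_l\|\|y_l\|-\langle T^lx_l,Jy_l\rangle\big).$$
Both brackets are nonnegative. Weighting them by $\alpha_l$ and $1-\alpha_l$ gives
$$\lambda_lD_l\le\|y_l\|\,(k_l\|x_l\|-\|y_l\|).$$
The last factor is nonnegative and equals $\|x_l\|-\|x_{l+1}\|+O(\beta_l+k_l-1)$. Therefore $\sum_{l=m}^{n-1}\lambda_lD_l\to0$. On the other hand, (C2) gives
$$\sum_{l=m}^{n-2}\min\{\lambda_l,\lambda_{l+1}\}\ge\sigma/C-o(1).$$
So $D_j+D_{j+1}\to0$ for some $j\in[m,n-2]$. By maximality of $m$, $\sum_{l=j+2}^{n-1}\lambda_l<\sigma$. Letting $\sigma\to0$ sufficiently slowly, we obtain $j=j_i\to\infty$ with $j\le n-2$ and
$$\max_{j\le l\le n}\big|\|x_l\|-r\big|\to0,\qquad D_j+D_{j+1}\to0,\qquad\sum_{l=j+2}^{n-1}(\lambda_l+\beta_l)\to0.$$

Put $f=Jx_j$. By (2.2) and $x_{l+1}-y_l\to0$,
$$J(T^jx_j),\quad Jx_{j+1},\quad J(T^{j+1}x_{j+1}),\quad Jx_{j+2}\quad\text{are all }f+o(1).\tag{3.3}$$
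Up to an error $O(\lambda_l+\beta_l)$, the point $x_{l+1}$ equals $T^lx_l$ if $\alpha_l\le\frac12$, and equals $x_l$ otherwise. Let $N$ be the sum of those $l\in[j+2,n-1]$ with $\alpha_l\le\frac12$. Then $N=0$ or $N\ge j$, so $k_N\to1$. Since the powers of $T$ have a common Lipschitz constant,
$$x_n-T^Nx_{j+2}\to0.\tag{3.4}$$

*Step 3. Transport of norming functionals.*

Let $\omega$ be the modulus of continuity of $J$ on the ball of radius $r+2$. Let $g,g'$ be sequences in $E^*$ with norms tending to $r$, and let $l$ be a sequence of exponents with $k_l\to1$. Write $g\xrightarrow{l}g'$ if
$$\langle T^lz,g'\rangle\ge\langle z,g\rangle-\|z\|\,\omega(\|z\|)-o(1)$$
for every sequence $z$ in $K$ with $\|z\|\le1$.

This relation holds if $g=Jy+o(1)$ and $g'=J(T^ly)+o(1)$ for some sequence $y$ in $K$. Indeed, $\|y\|$ and $\|T^ly\|$ then tend to $r$, and (2.1) gives
$$\|T^ly\|^2-2\langle T^lz,J(T^ly)\rangle\le k_l^2\|y-z\|^2\le\|y\|^2-2\langle z,J(y-z)\rangle+o(1).$$

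Suppose that a chain of at most three arrows, with total exponent $l$, leads from $f$ to $g$. Apply the arrows successively, starting from $z=tx_j\in K$ with $t>0$ small. All intermediate points have norm at most $tr+o(1)$, so
$$\liminf\langle t^{-1}T^l(tx_j),g\rangle\ge r^2-3r\,\omega(2tr).$$
By (2.2),
$$\limsup_i\|t^{-1}J(T^l(tx_j))-g\|\le\theta(t),\tag{3.5}$$
where $\theta(t)\to0$ as $t\to0$, and $\theta$ does not depend on the chain.

*Step 4. The contradiction.*

Put $h=\lfloor j/2\rfloor$ and $g_s=J(T^{h+s}x_j)$ for each fixed $s\ge0$. We have $\|g_s\|\to r$, because
$$\|T^jx_j\|/k_{j-h-s}\le\|g_s\|\le k_{h+s}\|x_j\|.$$
Step 3, together with (3.3) and (3.4), gives
$$f\xrightarrow{j}f,\qquad f\xrightarrow{j+1}f,\qquad f\xrightarrow{h+s}g_s,\qquad g_0\xrightarrow{j-h}f,\qquad f\xrightarrow{N}Jx_n.$$
The chains
$$f\xrightarrow{j+1}f\xrightarrow{h+s}g_s\qquad\text{and}\qquad f\xrightarrow{j}f\xrightarrow{h+s+1}g_{s+1}$$
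have the same total exponent. Letting $t\to0$ in (3.5), we get $g_s-g_{s+1}\to0$. Thus $g_s-g_0\to0$, and for every fixed $s$ we have the chain
$$f\xrightarrow{h+s}g_0\xrightarrow{j-h}f\xrightarrow{N}Jx_n.$$
With $z_i=T^{j+N}(tx_j)$, (3.5) becomes
$$\limsup_i\|t^{-1}J(T^sz_i)-Jx_{n_i}\|\le\theta(t)\qquad(s\ge0).$$
The function $\varphi(z)=\mu_s\mu_i\|T^sz_i-z\|^2$ satisfies $\varphi(T^mz)\le k_m^2\varphi(z)$ for all $m$. Lemma 3.3 yields $\mu_s\mu_i\langle u,J(T^sz_i)\rangle\le0$. Hence
$$r^2/8\le\mu_ia_{n_i}\le\|u\|\,\theta(t),$$
which is false for small $t$. □

Conditions (C2) and (D) are automatic under (C1) if $0<\inf\alpha_n\le\sup\alpha_n<1$. In that case (C1) alone gives convergence.

We next drop (D). Under (C1) and (C3),
$$x_{n+1}-T^nx_n\to0.\tag{3.6}$$
For a given Banach limit $\mu$, we write from now on $\varphi(z)=\mu_n\|x_n-z\|^2$.

**Lemma 3.6.** *Assume* (C1) *and* (C3). *Suppose that for every Banach limit $\mu$ and every $\Lambda>0$, the function $\varphi+\Lambda\|\cdot-\bar u\|^2$ has the same infimum on $F(T)$ as on $K$. Then $x_n\to\bar u$.*

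**Proof.** By Lemma 3.3, $\mu_na_n\le0$ for every Banach limit. For $j\le n$ put $\pi_{n,j}=\prod_{l=j+1}^n(1-\beta_l)$ and $w_{n,j}=\beta_j\pi_{n,j}$, and let $w_{n,j}=0$ for $j>n$. By (3.2) and Lemma 2.2,
$$s_{n+1}\le2\sum_jw_{n,j}a_{j+1}+o(1).$$
We have $\sum_jw_{n,j}\to1$ and $w_{n,1}\to0$. Since $\sup\beta_n<1$, Lemma 2.2 also gives
$$\sum_j|w_{n,j+1}-w_{n,j}|\le\beta_n+\sum_{j<n}\big(|\beta_{j+1}-\beta_j|+\beta_j\beta_{j+1}\big)\pi_{n,j+1}\to0.$$
So the limit of these weighted averages along any free ultrafilter is a Banach limit. Therefore $\limsup s_n\le0$. □

To verify the hypothesis of Lemma 3.6 we compare two minimization problems. Fix $\Lambda>0$, $Q\ge1$ and $w\in F(T^Q)$. For $\eta>0$ put
$$A_\eta=\{e\in K:\ \|T^{m+Q}e-T^me\|\le\eta\text{ for all }m\ge0\}.$$
This set is $T$-invariant and contains $w$. For a finitely supported probability measure $\nu$ on $K$, define
$$\Psi(\nu,z)=\int\|y-z\|^2\,d\nu(y)+\Lambda\|z-w\|^2,$$
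$$d(\nu)=\inf_{z\in K}\Psi(\nu,z),\qquad d_\eta(\nu)=\inf_{z\in A_\eta}\Psi(\nu,z).$$
We identify a point with its Dirac measure and write $T^m\nu$ for the image measure. Both $d$ and $d_\eta$ are concave, and
$$d(T^m\nu)\le k_m^2d(\nu),\qquad d_\eta(T^m\nu)\le k_m^2d_\eta(\nu)\qquad\text{if }T^mw=w.\tag{3.7}$$
In both infima it suffices to consider $z$ with $\Psi(\nu,z)\le\Psi(\nu,w)$. If $\nu$ is supported within distance $\rho$ of $w$, then (2.1) shows that such $z$ satisfy
$$\|z-w\|\le2\rho/\Lambda.\tag{3.8}$$
On these measures, $d$ and $d_\eta$ are therefore Lipschitz both in total variation and under displacement of the atoms.

**Lemma 3.7.** *Let $\eta,\rho>0$. For all sufficiently large $M$ and all $\nu$ supported within distance $\rho$ of $w$,*
$$d\Big(\frac1M\sum_{s=0}^{M-1}T^{Qs}\nu\Big)\ge\frac1M\sum_{s=0}^{M-1}d_\eta(T^{Qs}\nu)-\eta.$$

**Proof.** Otherwise, by concavity, there are averages $\bar\nu_i$ of this form, with lengths $M_i\to\infty$, such that $d(\bar\nu_i)<d_\eta(\bar\nu_i)-\eta$.

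Let $\mathcal U$ be a free ultrafilter. The ultrapower $E_{\mathcal U}$ is uniformly smooth, and the classes of bounded sequences in $K$ form a closed convex subset of it. On this subset $T^Q$ induces an asymptotically nonexpansive mapping $\tilde T$ that fixes $w$. Since $M_i\to\infty$, the function $\Phi((z_i))=\lim_{\mathcal U}\Psi(\bar\nu_i,z_i)$ satisfies $\Phi(\tilde T^mz)\le k_{Qm}^2\Phi(z)$. By (3.8), its infimum is $\lim_{\mathcal U}d(\bar\nu_i)$.

By Lemma 3.2(ii), this infimum is attained at some $(e_i)$ with $\lim_{\mathcal U}\|T^Qe_i-e_i\|=0$. Then $e_i\in A_\eta$ for $\mathcal U$-almost all $i$. Hence $\lim_{\mathcal U}d_\eta(\bar\nu_i)\le\lim_{\mathcal U}d(\bar\nu_i)$, a contradiction. □

The next theorem removes from Theorem 1 both condition (3) and the bounded variation of $\{\alpha_n\}$.

**Theorem 3.8.** *Let $E$ be uniformly smooth and let $T:K\to K$ be asymptotically nonexpansive and asymptotically regular, with $F(T)\ne\emptyset$. If* (C1) *and* (C3) *hold, then the sequence* (1.2) *converges strongly to $Pu$.*

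**Proof.** Fix $\mu$ and $z\in K$, and put $v=Rz$ and $w=Pv$. Since $\|w-\bar u\|\le\|z-\bar u\|$, Lemma 3.6 reduces the theorem to the inequality $\varphi(w)\le\varphi(z)$.

Use the notation above with $Q=1$ and any $\Lambda>0$. As $\eta\downarrow0$, the numbers $H(\eta)=\mu_nd_\eta(x_n)$ increase to a limit $H\le\varphi(w)$. Choose a bounded family $e=e_{i,n}\in A_{1/i}$ with $\Psi(x_n,e)\le d_{1/i}(x_n)+1/i$. Put
$$\mathfrak m=\mu_i\mu_n,\qquad a=\mathfrak m\|x_n-e\|^2,\qquad b=\mathfrak m\|e-w\|^2.$$
Then $a+\Lambda b=H$. By (3.1), $\limsup_i\sup_n\langle v-w,J(e_{i,n}-w)\rangle\le0$, so
$$\mu_m\,\mathfrak m\langle T^mz-w,J(e-w)\rangle=\mathfrak m\langle v-w,J(e-w)\rangle\le0.\tag{3.9}$$

Fix $\eta>0$ and take $M$ from Lemma 3.7, for a ball containing all the points $T^mx_n$. For fixed $m$, that lemma, (3.7) and (3.6) give
$$\frac1M\sum_{s<M}\Psi(T^{m+s}x_n,z')\ge d_\eta(x_{n+1})-\eta-o(1)\qquad(n\to\infty),$$
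uniformly in $z'\in K$. Take $z'=e+t(T^mz-e)$ with $0<t<1$. By convexity and (2.1), the left side is at most
$$\begin{aligned}&\frac1M\sum_{s<M}\Big((1-t)\|T^{m+s}x_n-e\|^2+t\|T^{m+s}x_n-T^mz\|^2\Big)\\&\qquad+\Lambda\|e-w\|^2+2t\Lambda\langle T^mz-w,J(e-w)\rangle+o(t),\end{aligned}$$
where $o(t)$ is uniform in $i,n,m,\eta$.

Since $\|T^{m+s}e-e\|\le(m+s)/i$, we have $\mathfrak m\|T^{m+s}x_n-e\|^2\le k_{m+s}^2a$. Asymptotic regularity at the single point $z$ gives
$$\limsup_m\mathfrak m\|T^{m+s}x_n-T^mz\|^2\le\varphi(z).$$
Apply $\mathfrak m$ and then $\mu_m$, and use (3.9). This yields
$$H(\eta)-\eta\le H+t(\varphi(z)-a)+o(t).$$
Letting $\eta\to0$ and then $t\to0$, we obtain $a\le\varphi(z)$. Finally,
$$\sqrt{\varphi(w)}\le\sqrt a+\sqrt b\le\sqrt{\varphi(z)}+\sqrt{\varphi(w)/\Lambda}.$$
Let $\Lambda\to\infty$. □

In uniformly curved spaces, Weyl's inequality can take the place of asymptotic regularity.

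**Lemma 3.9.** *Let $E$ also be uniformly curved, and let $\{x_n\}\subset K$ be bounded and satisfy* (3.6). *Then $\varphi(P_\infty v)\le\varphi(v)$ for every $v\in K$.*

**Proof.** Put $w_\infty=P_\infty v$. If $\{e_i\}\subset K$ is bounded and $T^Qe_i-e_i\to0$ for some $Q$, then (3.1) applies to $T^{m!}$ for all $m\ge Q$. Letting $m\to\infty$ gives
$$\limsup_i\langle v-w_\infty,J(e_i-w_\infty)\rangle\le0.\tag{3.10}$$
Choose $\rho$ so that all points $T^mx_n$ lie within $\rho-1$ of $w_\infty$. Let $\Lambda\ge1$. The symbols $O(\Lambda^{-2})$ and $o(\Lambda^{-1})$ below refer to $\Lambda\to\infty$ and are uniform in all other choices. We write $o_n(1)$ for a term that tends to zero as $n\to\infty$ with those choices fixed.

*Step 1. Choice of parameters.*

Choose a periodic point $w$, say $T^{Q_0}w=w$, with $\|w-w_\infty\|\le1/\Lambda$. Take it so close to $w_\infty$ that
$$|\langle v-w,J(e-w)\rangle-\langle v-w_\infty,J(e-w_\infty)\rangle|\le\Lambda^{-2}\quad\text{if }\|e-w_\infty\|\le2\rho+1.$$
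Next choose $\varepsilon>0$ with $(Q_0+1)\Delta_E(\varepsilon)\le\Lambda^{-2}$.

Put $N(n,j)=jn+j(j-1)/2$. By (3.6),
$$T^{N(n,j)}x_n-x_{n+j}\to0\qquad\text{for each fixed }j.\tag{3.11}$$
Let $\sigma_n^L$ be the uniform probability on $\{N(n,j):0\le j<L\}$. Given a real $\theta$, Dirichlet's theorem provides a reduced fraction $a/b$ with $b\le L^{7/4}$ and $|\theta/2-a/b|\le1/(bL^{7/4})$. By Lemma 2.3, for $L\ge2$,
$$|\hat\sigma_n^L(\theta)|\le C'\big(b^{-1/2}+L^{-1/8}\sqrt{\log L}\big).$$
Hence there is $b_0=b_0(\varepsilon)$ such that, for large $L$, either $|\hat\sigma_n^L(\theta)|\le\varepsilon$ or $b\le b_0$.

Put $Q=Q_0\,b_0!$ and $M=\lfloor L^{3/2}\rfloor$, and let $\kappa$ be the uniform probability on $\{0,Q,\dots,(M-1)Q\}$. If $b\le b_0$, then $Q\theta$ is within $2QL^{-7/4}$ of an integer, so $|1-\hat\kappa(\theta)|\le4\pi QL^{-1/4}$. Consequently, for large $L$ and all $n$,
$$\gamma=\sigma_n^L-\sigma_n^L*\kappa\quad\text{satisfies}\quad\|\gamma\|_1\le2,\quad\|\hat\gamma\|_\infty\le2\varepsilon.\tag{3.12}$$

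Define $A_\eta,\Psi,d,d_\eta$ using these $\Lambda,Q,w$. By (3.10) we can fix $\eta\le\Lambda^{-2}$ such that
$$\langle v-w,J(e-w)\rangle\le2\Lambda^{-2}\qquad(e\in A_\eta,\ \|e-w\|\le2\rho).\tag{3.13}$$
For a probability $\sigma$ on the nonnegative integers, let $\sigma\cdot x$ be its image under $m\mapsto T^mx$. Put
$$H_L=\mu_nd(\sigma_n^L\cdot x_n),\qquad H_L^*=\mu_nd_\eta(\sigma_n^L\cdot x_n).$$
These numbers lie in $[0,\rho^2]$. Choose a positive multiple $\ell$ of $2Q$ such that
$$H_\ell\ge H_L-\Lambda^{-2}\quad\text{for every positive multiple }L\text{ of }2Q.\tag{3.14}$$
Finally, write $L'=(Q_0+2)L$. Fix a multiple $L$ of $\ell$ so large that (3.12) holds, Lemma 3.7 applies to $M$, and
$$QM\le L^2/2,\qquad2\ell L'/M\le\Lambda^{-2}.$$

*Step 2. We prove that $H_\ell\ge H_\ell^*-o(\Lambda^{-1})$.*

For $n\ge L^2$, the set
$$B=\{Q_0(an+b):1\le a\le L,\ 0\le b<L^2\}$$
has $L^3$ elements. The set $B'=B+\operatorname{supp}\gamma$ consists of integers $an+b$ with $0\le a<(Q_0+1)L$ and $0\le b<(Q_0+1)L^2$. Thus $|B'|\le(Q_0+1)^2|B|$.

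For $l\in B'$ put $G_0(l)=\|T^lx_n-w\|^2$ and $G_1(l)=J(T^lx_n-w)$, and extend both functions by zero. If $\|y-w\|\le\rho$ and $z$ satisfies (3.8), then
$$\|y-z\|^2=\|y-w\|^2-2\langle z-w,J(y-w)\rangle+o(\Lambda^{-1}).$$
Hence, for $m\in B$,
$$\begin{aligned}&\big|d(\sigma_n^L\cdot T^mx_n)-d((\sigma_n^L*\kappa)\cdot T^mx_n)\big|\\&\qquad\le\Big|\sum_l\gamma(l)G_0(m+l)\Big|+4\rho\Big\|\sum_l\gamma(l)G_1(m+l)\Big\|+o(\Lambda^{-1}).\end{aligned}$$
By (2.4) and the Cauchy–Schwarz inequality, the average over $B$ of the first two terms on the right is at most $10\rho^2(Q_0+1)\Delta_E(\varepsilon)=O(\Lambda^{-2})$. Every $m\in B$ is a multiple of $Q_0$ and is at least $n$. So (3.7) gives
$$d(\sigma_n^L\cdot x_n)\ge\frac1{|B|}\sum_{m\in B}d((\sigma_n^L*\kappa)\cdot T^mx_n)-o(\Lambda^{-1})-o_n(1).\tag{3.15}$$

The measure $\sigma_n^L$ is the average, over $j\in\{0,\ell,\dots,L-\ell\}$, of the translate of $\sigma_{n+j}^\ell$ by $N(n,j)$. Put $n'=n+L'$. Corresponding atoms of $\sigma_{n+j}^\ell$ and $\sigma_{n'}^\ell$ differ by a multiple of $Q$ not exceeding $\ell L'$. Therefore
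$$\|\sigma_{n+j}^\ell*\kappa-\sigma_{n'}^\ell*\kappa\|_1\le2\ell L'/M\le\Lambda^{-2}.$$
By concavity of $d$ and Lemma 3.7,
$$d((\sigma_n^L*\kappa)\cdot T^mx_n)\ge\min_{j,\ 0\le s<M}d_\eta\big(\sigma_{n'}^\ell\cdot T^{m+N(n,j)+Qs}x_n\big)-O(\Lambda^{-2}).$$
Each exponent $m+N(n,j)+Qs$ is a multiple of $Q_0$ and is at most $(Q_0+1)(Ln+L^2)$. The number $N(n,L')$ is also a multiple of $Q_0$, and is at least $(Q_0+2)Ln$. Their difference thus tends to infinity with $n$. By (3.7) and (3.11), the minimum above is at least $d_\eta(\sigma_{n'}^\ell\cdot x_{n'})-o_n(1)$.

Insert this in (3.15) and apply $\mu_n$. We get $H_L\ge H_\ell^*-o(\Lambda^{-1})$, and (3.14) proves the claim.

*Step 3. Perturbation towards $v$.*

Put $\nu_n=\sigma_n^\ell\cdot x_n$. Choose $e_n\in A_\eta$ satisfying (3.8), with $\Psi(\nu_n,e_n)\le d_\eta(\nu_n)+\Lambda^{-2}$. Fix $\tau\in(0,1)$ and put
$$t=\tau/\Lambda,\qquad z_n=e_n+t(v-e_n).$$
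Since $\|\Lambda(e_n-w)\|\le2\rho$, (2.1) and (3.13) give
$$\begin{aligned}\Lambda\|z_n-w\|^2-\Lambda\|e_n-w\|^2&\le2t\big\langle v-e_n,J\big(\Lambda(e_n-w)+\tau(v-e_n)\big)\big\rangle\\&\le t\big(4/\Lambda+\omega_1(\tau)\big),\end{aligned}$$
where $\omega_1$ is independent of $\Lambda$ and $\omega_1(\tau)\to0$ as $\tau\to0$. By (3.11) and the bound $\|e_n-w_\infty\|\le(2\rho+1)/\Lambda$,
$$\mu_n\int\|y-v\|^2d\nu_n=\varphi(v),\qquad\mu_n\int\|y-e_n\|^2d\nu_n=\varphi(w_\infty)+O(\Lambda^{-1}).$$
Using $d(\nu_n)\le\Psi(\nu_n,z_n)$ and convexity, we obtain
$$H_\ell\le H_\ell^*+\frac\tau\Lambda\big(\varphi(v)-\varphi(w_\infty)+\omega_1(\tau)\big)+O(\Lambda^{-2}).$$
Compare this with Step 2, multiply by $\Lambda/\tau$, and let $\Lambda\to\infty$. This gives $\varphi(w_\infty)\le\varphi(v)+\omega_1(\tau)$. Now let $\tau\to0$. □

**Theorem 3.10.** *Let $E$ be uniformly smooth and uniformly curved. Let $T:K\to K$ be asymptotically nonexpansive, with $F(T^q)=F(T)\ne\emptyset$ for every odd $q$. If* (C1) *and* (C3) *hold, then the sequence* (1.2) *converges strongly to $Pu$.*

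**Proof.** Fix $\mu$ and $\Lambda>0$, and put $\Phi=\varphi+\Lambda\|\cdot-\bar u\|^2$. The mapping $P_\infty$ is nonexpansive and fixes $\bar u$. By Lemma 3.9, $\inf_K\Phi$ is therefore the infimum of $\Phi$ over the periodic points. By Lemma 3.6 it suffices to find, for each periodic $z$, a point $y\in F(T)$ with $\Phi(y)\le\Phi(z)$.

Let $T^Qz=z$, where $Q=2^aq$ with $q$ odd. Put $z_s=T^sz$ for $s\in\mathbb Z/Q\mathbb Z$, and let
$$\tau_n=n(n-1)/2,\qquad b_n(s)=\|x_n-z_{s+\tau_n}\|^2.$$
By (3.6), $b_{n+1}(s)\le b_n(s)+o(1)$. Shift invariance then gives $\mu_n|b_{n+1}(s)-b_n(s)|=0$. Let $\pi$ be the distribution of $\tau_n$ modulo $Q$ over a period of length $2Q$. Averaging over $2Q$ consecutive indices, we find
$$\varphi(z_s)=\mu_nb_n(s-\tau_n)=\sum_c\pi(c)\,\mu_nb_n(s-c).\tag{3.16}$$

We have $2(\tau_n-\tau_m)=(n-m)(n+m-1)$, and the two factors have opposite parity. So $\tau_n\equiv\tau_m\pmod{2^a}$ exactly when $m\equiv n$ or $m\equiv1-n\pmod{2^{a+1}}$. Thus $\tau_n$ is uniformly distributed modulo $2^a$. By the Chinese remainder theorem, its residues modulo $2^a$ and modulo $q$ are independent. Hence $\pi(c+q)=\pi(c)$, and (3.16) gives $\varphi(z_{s+q})=\varphi(z_s)$.

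Define $\psi(y)=\mu_s\mu_n\|T^{qs}x_n-y\|^2$. Then
$$\psi(T^{qm}y)\le k_{qm}^2\psi(y),\qquad\psi(z)\le\mu_s\big(k_{qs}^2\varphi(z_{-qs})\big)=\varphi(z).$$
By Lemma 3.2(ii) applied to $T^q$, the function $\psi+\Lambda\|\cdot-\bar u\|^2$ has a minimizer $y\in F(T^q)=F(T)$. For fixed $s$,
$$\|x_{n+1}-y\|\le k_{n-qs}\|T^{qs}x_n-y\|+o(1),$$
so $\varphi(y)\le\psi(y)$. It follows that $\Phi(y)\le\Phi(z)$. □

We can now give the exact criterion.

**Theorem 3.11.** *Let $E$ be uniformly convex, uniformly smooth and uniformly curved. Let $T:K\to K$ be asymptotically nonexpansive with $F(T)\ne\emptyset$, and assume conditions* (1) *and* (2) *of Theorem* 1. *The following are equivalent.*

(i) *The sequence* (1.2) *converges strongly for all $u,x_1\in K$.*

(ii) *The sequence* (1.2) *converges strongly to $Pu$ for all $u,x_1\in K$.*

(iii) *Condition* (D) *holds, or $F(T^q)=F(T)$ for every odd $q$.*

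**Proof.** Theorems 3.5 and 3.10 show that (iii) implies (ii), and (ii) clearly implies (i). Assume (i), and suppose that $u\in F(T^q)\setminus F(T)$ for some odd $q$. We take $x_1=u$ and prove (D).

The set $F(T^q)$ is closed and convex. Indeed, if $z$ is the midpoint of two of its points, then (1.1) and uniform convexity give $T^{qm}z\to z$, whence $T^qz=z$. On this set $T=T^{1+qm}$ for every $m$, so $T$ is nonexpansive there. Being periodic, it is an isometry there, and by strict convexity it is affine.

Let $c$ be the barycenter of the orbit of $u$. The convex hull of this orbit contains every $x_n$. On it we have $T(c+y)=c+Uy$, where $U$ is a linear operator on the finite-dimensional space $V=\operatorname{span}\{T^su-c:s\ge0\}$ and $U^q=I$.

The operator $U$ is diagonalizable over $\mathbb C$ and does not fix $u-c$. So there are a root of unity $\zeta\ne1$, of odd order $q'$, and a real-linear map $f:V\to\mathbb C$ with $f\circ U=\zeta f$ and $f(u-c)=1$. The numbers $\xi_n=f(x_n-c)$ satisfy
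$$\xi_{n+1}=\beta_n+(1-\beta_n)\big(\alpha_n+(1-\alpha_n)\zeta^n\big)\xi_n.$$
They converge by (i). Since $\xi_{n+1}-\zeta^n\xi_n\to0$, their limit is zero. With $\tau_n=n(n-1)/2$, it follows that
$$\zeta^{-\tau_{n+1}}\xi_{n+1}-\zeta^{-\tau_n}\xi_n=\beta_n\zeta^{-\tau_{n+1}}+o(\alpha_n+\beta_n).\tag{3.17}$$

The sequence $\zeta^{-\tau_n}$ has period $q'$. Its mean $G$ is a normalized quadratic Gauss sum of odd modulus, so $|G|=1/\sqrt{q'}$. Since $\beta_n\to0$ and $\{\beta_n\}$ has bounded variation, summation by parts gives
$$\sum_{n\in I}\beta_n\zeta^{-\tau_{n+1}}=G\sum_{n\in I}\beta_n+o(1),$$
uniformly over finite intervals $I$ as $\min I\to\infty$. Summing (3.17) over $I$, we obtain
$$|G|\sum_{n\in I}\beta_n\le o(1)\Big(1+\sum_{n\in I}\alpha_n+\sum_{n\in I}\beta_n\Big).$$
As $\alpha_n\le2\lambda_n$ for large $n$, this implies (D). □

**Corollary 3.12.** *Let $\{\alpha_n\}$ and $\{\beta_n\}$ satisfy* (1) *and have bounded variation. Then* (D) *holds if and only if* (1.2) *converges strongly for every uniformly smooth $E$, every $K$, all $u,x_1\in K$, and every asymptotically nonexpansive $T:K\to K$ with $F(T)\ne\emptyset$ and $\sum(k_n-1)<\infty$.*

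**Proof.** Sufficiency is Theorem 3.5. For necessity, apply Theorem 3.11 to the rotation of the Euclidean unit disc through $2\pi/3$. □

For example, let $\alpha_n=(n+1)^{-a}$ and $\beta_n=(n+1)^{-b}$ with $a>0$ and $0<b\le1$. Then (D) holds exactly when $a<b$. The choice $a=b=1$ satisfies all the conditions of Kim and Xu [10], so their theorem does not survive the replacement of $T$ by $T^n$, even for a plane rotation. Corollary 3.12 identifies the additional condition that is needed. The criterion for an individual mapping in Theorem 3.11 is proved only in the smaller class of spaces stated there.
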